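# Logarithmic limits to the Fréchet differentiability of nonlinear SDE constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adjoint-based calibration, a stochastic differential equation (SDE) is written as an operator equation $e(X,u)=0$, and the classical theory asks that $e$ be Fréchet differentiable with invertible state derivative. We study how much differentiability can be gained by choosing the spaces. In Hilbert spaces of processes containing some elementary perturbations, differentiability at one point forces the SDE to be affine in the state. In contrast, for $C^1$ coefficients with bounded state derivatives and linear growth, and an initial value with more than two moments, we construct a Banach space on which $e$ is continuously Fréchet differentiable with invertible state derivative. Under a local Lipschitz condition, $e'$ has modulus of continuity $(\log\frac1\varepsilon)^{-1/2}$. For scalar SDEs with bounded noncommuting noise and an additive drift parameter, no choice of Banach spaces of processes with finite moments improves this order. For the stochastic Prandtl–Tomlinson model with one bath particle, the optimal exponent of the logarithm is $1$. Finally, for coefficients with bounded Lipschitz derivatives and a deterministic initial value, the worst mean-square error of Newton's method after $n$ steps is $\exp(-n^{2+o(1)})$.

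## 1. Introduction

Stochastic models contain parameters that have to be fitted to measurements. Bartsch, Denk and Volkwein [7] treat this task, with applications to microrheology in mind, as the infinite-dimensional problem

$$\min J(X,u)\quad\text{subject to}\quad e(X,u)=0,\quad u\in\mathscr U_{\mathsf{ad}},\tag{1.1}$$

where the control $u$ is deterministic and

$$e(X,u)=X-X_\circ-\int_0^{\cdot}a(X(s),u(s),s)\,ds-\int_0^{\cdot}b(X(s),u(s),s)\,dB(s).\tag{1.2}$$

They follow the scheme of PDE-constrained optimization [10], in which $e$ is continuously Fréchet differentiable and $e_X$ is an isomorphism. Their state space is the Hilbert space $\mathscr X$ of Itô processes with square-integrable initial value, drift and diffusion. The required differentiability on $\mathscr X$ is stated in [7, Lemma 6.2]. A natural next step would be Lipschitz continuity of $e'$, on which the usual analysis of Newton and SQP methods rests.

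The difficulty is that a superposition operator on $L^2$ is Fréchet differentiable only if it is affine [3]. The literature offers three ways around it:

- One can settle for Gâteaux derivatives. Backhoff and Silva [4] prove Gâteaux differentiability on the space of Itô processes and note that continuous differentiability is unclear (Remark 4.2 of the arXiv version). Jourani and Silva [11] develop a multiplier theory for Gâteaux differentiable data.
- One can give up integrability, and differentiate from $L^q$ into $L^p$ with $q>p$; see, e.g., [13]. The linearized constraint is then no longer an isomorphism.
- One can fix the sample path. The Itô–Lyons map is smooth on spaces of controlled paths [5], but the space and the estimates depend on the sample.

In this paper we keep the classical requirements and let the spaces vary. We consider all Banach spaces of continuous adapted processes in which norm convergence implies convergence in measure.

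We first show that no pair of Hilbert spaces works for a nonlinear SDE, as long as the state space contains some elementary bounded processes (Theorem 3.1). In particular, [7, Lemma 6.2] holds only for equations that are affine in the state. We then repair the lemma by letting the integrability exponent decrease in time (Theorem 4.2). For coefficients with locally Lipschitz derivatives, the resulting $e'$ has modulus of continuity $(\log\frac1\varepsilon)^{-1/2}$, and $(\log\frac1\varepsilon)^{-1}$ for additive noise.

Our main result is that these logarithms belong to the equation and not to our norm. Consider

$$dX=(u-X)\,dt+\cos X\,dB_1+\sin X\,dB_2 ,$$

whose solution has the law of an Ornstein–Uhlenbeck process. Take any pair of spaces in which $e$ is differentiable at the solution and $e_X$ is an isomorphism. If the state norm controls a moment of some positive order, then the Taylor remainder on the ball of radius $\varepsilon$ is not $o(\varepsilon(\log\frac1\varepsilon)^{-1/2})$. Without any moment condition, the exponent $1/2$ still cannot be raised, so $e'$ is never Hölder continuous. We prove this for scalar equations with bounded noncommuting noise (Theorem 5.5). For the stochastic Prandtl–Tomlinson (SPT) model of [7] with one bath particle, the exponent $1$ cannot be raised (Theorem 7.3).

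The lack of smoothness is visible in Newton's method for SDEs, introduced by Kawabata and Yamada [12]. The best general mean-square bound that we know of is $C^n/n!$ [1, 15], and Amano [2] proves a second-order estimate in a probabilistic sense. For coefficients with bounded Lipschitz derivatives and a deterministic initial value, we obtain the mean-square bound $e^{-cn^2}$. We also give an example with error at least $e^{-Cn^2\log^2n}$.

Norms that weaken in time are familiar from hypercontractivity [9] and from the abstract Cauchy–Kowalewski theorem [14]. The averaging over signs in Section 3 is the standard type and cotype argument. We are not aware of an earlier space that gives (1.2) the classical properties for general multiplicative noise, or of earlier lower bounds that hold for all norms.

Section 2 fixes the setting. Hilbert spaces are treated in Section 3, and the Banach space is constructed in Section 4. Section 5 contains the lower bound and Section 6 the estimate for Newton's method. The two examples follow in Section 7.

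## 2. Notation and preliminaries

Let $B$ be an $m$-dimensional Brownian motion on a filtered probability space $(\Omega,\mathscr F,(\mathscr F_t),\mathbb P)$ satisfying the usual conditions. Fix $T>0$ and put $\mu=\mathbb P\otimes dt$ on $\Omega\times[0,T]$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $Y^*(t)=\sup_{s\le t}|Y(s)|$. The space $\mathbb S^p$ consists of the continuous adapted processes with $\|Y^*(T)\|_p<\infty$. Positive constants $c,C$ may change from line to line.

We use the Burkholder–Davis–Gundy inequalities with their known growth in $p$ [6, 8]. For $p\ge2$ and a real continuous $L^p$-martingale $M$ with $M(0)=0$,

$$\|M^*(t)\|_p\le C\sqrt p\,\|\langle M\rangle_t^{1/2}\|_p,\qquad \|\langle M\rangle_t^{1/2}\|_p\le C\sqrt p\,\|M(t)\|_p,\tag{2.1}$$

where $C$ is absolute. By Minkowski's inequality, $Y=\int_0^\cdot\alpha\,ds+\int_0^\cdot\beta\,dB$ then satisfies

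$$\|Y^*(t)\|_p\le\int_0^t\|\alpha(s)\|_p\,ds+C\sqrt p\,\Big(\int_0^t\|\beta(s)\|_p^2\,ds\Big)^{1/2}.\tag{2.2}$$

Let $O\subset\mathbb R^r$ be bounded, open and convex. Denote by $\mathscr O$ the open set of all $u\in L^\infty(0,T;\mathbb R^r)$ whose essential range lies in $O$. It includes the constant parameters in $O$. The following hypothesis is in force throughout.

**Assumption 2.1.** The initial value $X_\circ\in L^2(\Omega;\mathbb R^d)$ is $\mathscr F_0$-measurable. The functions $a$ and $b$ on $\mathbb R^d\times O\times[0,T]$ are measurable and continuously differentiable in $(x,u)$, and

$$|a_x|+|b_x|\le L,\qquad |a|+|b|+|a_u|+|b_u|\le L(1+|x|).$$

**Definition 2.2.** A *process space* is a Banach space $E$ of continuous adapted $\mathbb R^d$-valued processes, identified up to indistinguishability, in which norm convergence implies convergence in $\mu$-measure. It *has moments* if $\sup_{\|Y\|_E\le1}\int|Y|^q\,d\mu<\infty$ for some $q>0$.

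The unit ball of a process space is *bounded in measure*, that is, $\sup_{\|Y\|_E\le1}\mu(|Y|>K)\to0$ as $K\to\infty$. Indeed, $Y_n/K_n\to0$ in $E$ whenever $\|Y_n\|_E\le1$ and $K_n\to\infty$.

Fix a continuous adapted process $X$ and $u\in\mathscr O$. For $g\in\{a,b\}$ put

$$r_g(t,z)=g(X(t)+z,u(t),t)-g(X(t),u(t),t)-g_x(X(t),u(t),t)z .$$

For every continuous adapted $Z$ we have $e(X+Z,u)-e(X,u)=AZ+R(Z)$, where

$$AZ=Z-\int_0^\cdot a_xZ\,ds-\int_0^\cdot b_xZ\,dB,\qquad R(Z)=-\int_0^\cdot r_a(s,Z(s))\,ds-\int_0^\cdot r_b(s,Z(s))\,dB .$$

By dominated convergence for stochastic integrals, $R(hZ)/h\to0$ in measure as $h\to0$. Hence $A$ is the only candidate for $e_X(X,u)$ between process spaces $E$ and $F$. We define the *remainder modulus*

$$\rho(\varepsilon)=\frac1\varepsilon\sup_{\|Z\|_E\le\varepsilon}\|R(Z)\|_F,\tag{2.3}$$

with $\|R(Z)\|_F=\infty$ if $R(Z)\notin F$. Fréchet differentiability in the state at $(X,u)$ means that $A\in L(E,F)$ and $\rho(\varepsilon)\to0$ as $\varepsilon\to0$. Every modulus of continuity of $e_X$ is an upper bound for $\rho$. In particular, a Hölder continuous derivative gives $\rho(\varepsilon)=O(\varepsilon^\alpha)$ for some $\alpha>0$.

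## 3. The constraint in Hilbert spaces

For $L^2$-norms, the next result is a form of the classical rigidity of superposition operators [3]. The point here is that other inner products do not help.

**Theorem 3.1.** *Let the process spaces $E$ and $F$ be Hilbert spaces. Suppose that $E$ contains $t\mapsto(t-s)_+\xi$ for every $s\in(0,T)$ and every bounded $\sigma(B(s))$-measurable random vector $\xi$. If $\rho(\varepsilon)\to0$ at one point $(X,u)$, then $a(\cdot,u(t),t)$ and $b(\cdot,u(t),t)$ are affine for almost all $t$.*

*Proof.* Fix $s\in(0,T)$ and $y\in\mathbb R^d\setminus\{0\}$, and put $Z(t)=(t-s)_+y$. The map $\xi\mapsto\xi Z$ from $L^\infty(\sigma(B(s)))$ to $E$ has closed graph. Let $K$ be its norm.

Partition $\Omega$ into sets $\Omega_1,\dots,\Omega_n\in\sigma(B(s))$ of probability $1/n$, and let $Z_i=\mathbf 1_{\Omega_i}Z$. Averaging $\|\sum_i\pm Z_i\|_E^2$ over all signs gives $\sum_i\|Z_i\|_E^2\le K^2$. So the set $I=\{i:\|Z_i\|_E\le n^{-1/4}\}$ omits at most $K^2\sqrt n$ indices. The same averaging in $F$ provides signs for which $W_n=\sum_{i\in I}\pm R(Z_i)$ satisfies

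$$\|W_n\|_F^2\le\sum_{i\in I}\|R(Z_i)\|_F^2\le K^2\sup_{\varepsilon\le n^{-1/4}}\rho(\varepsilon)^2\longrightarrow0 .$$

Since $Z$ vanishes on $[0,s]$ and $\Omega_i\in\mathscr F_s$, we have $R(Z_i)=\mathbf 1_{\Omega_i}R(Z)$. Thus $|W_n|=|R(Z)|$ outside an event of probability at most $K^2/\sqrt n$. As $W_n\to0$ in measure, $R(Z)=0$.

By uniqueness of the semimartingale decomposition, $r_a(t,(t-s)y)$ and $r_b(t,(t-s)y)$ vanish $\mu$-a.e. on $\{t>s\}$. Apply this to all rational $s$ and $y$. For almost every $t$ there is then an $\omega$ such that $r_a(t,\cdot)$ and $r_b(t,\cdot)$ vanish on a dense set, and hence everywhere. ∎

**Remark 3.2.** The theorem applies to $E=F=\mathscr X$. The proof of [7, Lemma 6.2] integrates a pointwise estimate $o(|Z|^2)$ to obtain $o(\|Z\|_{\mathscr X}^2)$. This step fails for perturbations of size one on events of small probability. The Gâteaux differentiability proved in [4] is not affected.

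## 4. A Banach space for the state equation

Fix $p_0>2$ and define $p(t)$ by

$$\frac1{p(t)}=\frac1{p_0}+\eta t,\qquad \eta=\frac1T\Big(\frac12-\frac1{p_0}\Big).$$

The exponent decreases from $p_0$ to $2$. Let $\mathscr E$ be the space of continuous adapted processes with

$$\|Y\|_{\mathscr E}=\sup_{t\in[0,T]}\|Y^*(t)\|_{p(t)}<\infty .$$

Then $\mathbb S^{p_0}\subset\mathscr E\subset\mathbb S^2$ with continuous embeddings, and $\mathscr E$ is complete by Fatou's lemma. Thus $\mathscr E$ is a process space with moments.

An integral up to time $t$ involves only earlier values of the integrand, and in $\mathscr E$ these have integrability to spare. The next lemma measures the gain.

**Lemma 4.1.** *Let $\varphi:\Omega\times[0,T]\to[0,1]$ be measurable with $\int\varphi\,d\mu\le\delta$, where $0<\delta\le\frac12$. Then, for $j\in\{1,2\}$ and $t\in[0,T]$,*

$$\int_0^t\|\varphi(s)Y(s)\|_{p(t)}^j\,ds\le\frac{1+2/\eta}{\log(1/\delta)}\,\|Y\|_{\mathscr E}^j .$$

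*Proof.* We have $1/p(t)=1/p(s)+\eta(t-s)$. Hölder's inequality and $\varphi\le1$ give

$$\|\varphi(s)Y(s)\|_{p(t)}\le(\mathbb E\varphi(s))^{\eta(t-s)}\|Y\|_{\mathscr E}.$$

The set of $s$ with $\mathbb E\varphi(s)>\sqrt\delta$ has measure at most $\sqrt\delta$. Therefore

$$\int_0^t(\mathbb E\varphi(s))^{j\eta(t-s)}ds\le\sqrt\delta+\int_0^\infty\delta^{\eta x/2}dx\le\frac{1+2/\eta}{\log(1/\delta)}.\qquad∎$$

**Theorem 4.2.** *Let Assumption 2.1 hold and let $X_\circ\in L^{p_0}$.*

1) *The map $e:\mathscr E\times\mathscr O\to\mathscr E$ is continuously Fréchet differentiable, and $e_X(X,u)$ is an isomorphism of $\mathscr E$ at every point.*

2) *Suppose also that, for some $N\ge0$, the derivatives $Dg=(g_x,g_u)$ of $g\in\{a,b\}$ satisfy*

$$|Dg(x,u,t)-Dg(\tilde x,\tilde u,t)|\le L(1+|x|+|\tilde x|)^N\big(|x-\tilde x|+|u-\tilde u|\big).\tag{4.1}$$

*Then, for $X,\tilde X$ in a bounded subset of $\mathscr E$ and $\|X-\tilde X\|_{\mathscr E}+\|u-\tilde u\|_{L^\infty}\le\varepsilon\le\frac12$,*

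$$\|e'(X,u)-e'(\tilde X,\tilde u)\|\le C\big(\log\tfrac1\varepsilon\big)^{-1/2}.$$

*If $b$ does not depend on $x$, the right-hand side can be replaced by $C(\log\frac1\varepsilon)^{-1}$.*

*Proof.* 1) Apply (2.2) with $p=p(t)$, and note that $p(t)\le p(s)$ for $s\le t$. This shows that $e$ maps into $\mathscr E$ and that

$$e'(X,u)(Y,v):=Y-\int_0^\cdot(a_xY+a_uv)\,ds-\int_0^\cdot(b_xY+b_uv)\,dB$$

is an operator of norm at most $C(1+\|X\|_{\mathscr E})$.

The functions $\hat g=(g_x,\,g_u/(1+|x|))$ are continuous in $(x,u)$, and $|\hat a|+|\hat b|\le2L$. For two points $(X,u)$ and $(\tilde X,\tilde u)$ put

$$\varphi=\frac1{4L}\sum_{g\in\{a,b\}}|\hat g(X,u,\cdot)-\hat g(\tilde X,\tilde u,\cdot)|\in[0,1].$$

Both integrands of $(e'(X,u)-e'(\tilde X,\tilde u))(Y,v)$ are bounded by

$$4L\varphi\,\big(|Y|+(1+|X|)|v|\big)+L|X-\tilde X||v| .\tag{4.2}$$

If $\int\varphi\,d\mu\le\delta\le\frac12$, then (2.2) and Lemma 4.1 yield

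$$\|e'(X,u)-e'(\tilde X,\tilde u)\|\le C(1+\|X\|_{\mathscr E})\big(\log\tfrac1\delta\big)^{-1/2}+C\|X-\tilde X\|_{\mathscr E}.\tag{4.3}$$

As $(\tilde X,\tilde u)\to(X,u)$, we have $\varphi\to0$ in measure and hence in $L^1(\mu)$. Thus $e'$ is continuous in operator norm.

To see that $e'$ is the Fréchet derivative, let $\varphi_h$ correspond to $(\tilde X,\tilde u)=(X+hY,u+hv)$. The integrands of $e(X+Y,u+v)-e(X,u)-e'(X,u)(Y,v)$ are bounded by (4.2), with $\int_0^1\varphi_h\,dh$ in place of $\varphi$ and $|Y|$ in place of $|X-\tilde X|$. By Lemma 4.1, the remainder is $o(\|Y\|_{\mathscr E}+\|v\|_{L^\infty})$.

Finally, by (2.2), the operator $V=I-e_X(X,u)$ satisfies

$$\|(VY)^*(t)\|_{p(t)}^2\le C\int_0^t\|Y^*(s)\|_{p(s)}^2\,ds .$$

Hence $\|V^n\|^2\le(CT)^n/n!$, and $\sum_nV^n$ is the inverse of $e_X(X,u)$.

2) By (4.1), $\varphi\le C(1+|X|+|\tilde X|)^N(|X-\tilde X|+|u-\tilde u|)$. Since $\varphi\le\varphi^{1/(N+1)}$, Hölder's inequality gives $\int\varphi\,d\mu\le C\varepsilon^{1/(N+1)}$. For small $\varepsilon$ the claim follows from (4.3), and otherwise from the boundedness of $e'$.

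If $b$ does not depend on $x$, the stochastic integrand is bounded by $L|u-\tilde u||v|$. Then Lemma 4.1 is needed only for the drift, with $j=1$. ∎

The abstract argument of [7, Section 6.3] is therefore available in $\mathscr E$.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2-1), the solution operator $\mathcal S:\mathscr O\to\mathscr E$ is continuously Fréchet differentiable, with $\mathcal S'=-e_X^{-1}e_u$. Let $J$ be Fréchet differentiable on $\mathscr E\times\mathscr O$, and let $\mathscr U_{\mathsf{ad}}\subset\mathscr O$ be convex. At every local solution $(\bar X,\bar u)$ of (1.1) there is a unique $\mathcal G\in\mathscr E'$ with*

$$J_X+e_X^*\mathcal G=0,\qquad\langle J_u+e_u^*\mathcal G,u-\bar u\rangle\ge0\quad\text{for all }u\in\mathscr U_{\mathsf{ad}}.$$

*Proof.* The SDE has a unique solution, and it lies in $\mathbb S^{p_0}\subset\mathscr E$. Apply the implicit function theorem, put $\mathcal G=-(e_X^*)^{-1}J_X$, and differentiate $J(\mathcal S(u),u)$ along segments in $\mathscr U_{\mathsf{ad}}$. ∎

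This covers the mean-tracking functional of [7], because $Y\mapsto\mathbb E[Y(\cdot)]$ is bounded from $\mathscr E$ to $C([0,T];\mathbb R^d)$.

## 5. Lower bounds for the remainder

We now let $E$ and $F$ be arbitrary. A small remainder allows us to add many rescaled copies of $R$ to the linearized equation while its solution stays controlled by the unit ball of $E$. The new equation is an explicit SDE that makes no reference to the norms. We will show that its solution is too large.

### 5.1. An auxiliary equation

By *weights* we mean numbers $\lambda_k\ge0$, $k\ge1$, of which only finitely many are nonzero. We extend $A$ to complex processes by linearity and put $R(Z)=R(\operatorname{Re}Z)+\mathrm iR(\operatorname{Im}Z)$. The functions $r_a$ and $r_b$ are extended in the same way. For $\zeta\in\{1,1+2\mathrm i\}$ and a real $f\in\mathbb S^2$, consider

$$AZ=f+\zeta\sum_k\lambda_k\,e^kR(e^{-k}Z).\tag{5.1}$$

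The coefficients of this SDE vanish at zero and are Lipschitz, uniformly in $(\omega,t)$. So it has a unique solution $Z\in\mathbb S^2$, which is real if $\zeta=1$.

**Lemma 5.1.** *Let $A:E\to F$ be an isomorphism of process spaces, and let $f\in F\cap\mathbb S^2$ satisfy $\|A^{-1}f\|_E\le\frac12$. The solutions of (5.1) for all weights with*

$$\sum_{k:\lambda_k>0}\lambda_k\,\rho(e^{-k})\le\frac1{12\|A^{-1}\|}\tag{5.2}$$

*form a family that is bounded in measure. If $E$ has moments of order $q$, the family is bounded in $L^q(\mu)$.*

*Proof.* Give complex processes the norm $\|\operatorname{Re}Z\|+\|\operatorname{Im}Z\|$. Multiplication by $\zeta$ then has norm at most $3$. Let $Z^0=0$, and let $AZ^{j+1}$ be the right-hand side of (5.1) evaluated at $Z^j$. If $\|Z^j\|_E\le1$, then

$$\|Z^{j+1}\|_E\le\tfrac12+6\|A^{-1}\|\sum_k\lambda_k\rho(e^{-k})\le1 .$$

On the other hand, (2.2) and Gronwall's inequality give

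$$\|(Z^{j+1}-Z)^*(t)\|_2^2\le C\int_0^t\|(Z^j-Z)^*(s)\|_2^2\,ds,$$

so $Z^j\to Z$ in $\mathbb S^2$. The bounds for the unit ball of $E$ pass to $Z$ by Fatou's lemma. ∎

To describe the coefficients of (5.1), let $\sigma(s)=(1+e^{-s})^{-1}$ and

$$\Lambda(s)=\sum_k\lambda_k\,\sigma(s-k).$$

Then $\Lambda$ is smooth and nondecreasing, and

$$\Lambda(s)\le\sum_k\lambda_ke^{s-k},\qquad\Lambda'(s)\le\sum_k\lambda_ke^{-|s-k|}\le3\max_k\lambda_k.\tag{5.3}$$

**Lemma 5.2.** *Let $g$ be a function of one real variable with bounded and Lipschitz derivative. For $x\in\mathbb R$, let $r(z)=g(x+z)-g(x)-g'(x)z$, extended to complex $z$ as above, and put*

$$N_g(z)=-\sum_k\lambda_ke^kr(e^{-k}z).$$

*For $z\neq0$ and $\ell=\log|z|$,*

$$|N_g(z)|\le C\max_k\lambda_k\,|z|^2,\qquad|N_g(z)|\le C\Lambda(\ell)|z|.\tag{5.4}$$

*If $g$ is also bounded, then*

$$|N_g(z)-\Lambda(\ell)g'(x)z|\le C\Lambda'(\ell)|z|.\tag{5.5}$$

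*The constant $C$ depends only on $g$.*

*Proof.* We have $|e^kr(e^{-k}z)|\le C|z|\min\{1,e^{\ell-k}\}$, and $\min\{1,e^s\}\le2\sigma(s)$. This gives (5.4).

If $g$ is bounded, then also $|e^kr(e^{-k}z)+g'(x)z|\le Ce^k=C|z|e^{k-\ell}$. Hence

$$|e^kr(e^{-k}z)+\mathbf 1_{\{k\le\ell\}}g'(x)z|\le C|z|e^{-|\ell-k|}.$$

Now use $|\sigma(s)-\mathbf 1_{\{s\ge0\}}|\le e^{-|s|}\le4\sigma'(s)$ and sum over $k$. ∎

### 5.2. Noncommuting noise

**Assumption 5.3.** We have $d=1$, the parameter $u$ is fixed, and $X$ is the corresponding solution. The coefficients $a=a(x)$ and $b=b(x)\in\mathbb R^m$ do not depend on $t$. The functions $a'$, $b$ and $b'$ are bounded, and $a'$ and $b'$ are Lipschitz. For some $t_0\in(0,T)$, the vectors $b(X(t_0))$ and $b'(X(t_0))$ are linearly independent with positive probability.

The last condition says that some Lie bracket $b_ib_j'-b_jb_i'$ does not vanish identically along the solution. It allows us to add a drift to $B$ that expands $Z$ but leaves the dynamics of $X$ unchanged.

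**Lemma 5.4.** *Let Assumption 5.3 hold. Let $\zeta=1+2\mathrm i$, and let $f$ be a positive multiple of $t\mapsto1$ or of $t\mapsto t$. There are $\lambda_*,c_*>0$, $\theta_0\ge1$ and $\ell_0\le0$ with the following property. If $\max_k\lambda_k\le\lambda_*$, $\theta\ge\theta_0$, $n\ge1$ and*

$$\int_{\ell_0}^n\frac{ds}{\theta(1+\Lambda(s))+\Lambda(s)^2}\le c_*,\tag{5.6}$$

*then the solution of (5.1) satisfies $\mu(|Z|\ge e^n)\ge c_*e^{-\theta^2T}$.*

*Proof.* We take $\lambda_*\le1$. No constant below depends on $\theta$, $n$ or the weights.

*Step 1: a starting event.* The set where $b$ and $b'$ are linearly independent is open. So it contains an interval $[x_0-2\delta_0,x_0+2\delta_0]$ such that $\mathbb P(|X(t_0)-x_0|\le\delta_0)>0$. On this interval let $h$ be the normalized component of $b'$ orthogonal to $b$, and put $h=0$ elsewhere. Then $|h|\le1$ and $h\cdot b=0$ everywhere. On the interval, $|b'|\ge h\cdot b'\ge c_1>0$.

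Let $Y$ solve $AY=f$. Variation of constants shows that $Y(t_0)>0$ almost surely. Choose $\ell_0\le0$ such that

$$2\pi_0:=\mathbb P\big(|X(t_0)-x_0|\le\delta_0,\ Y(t_0)\ge2e^{\ell_0}\big)>0 .$$

Let $\tau_K$ be the first time at which $|Z|\ge K$. The first bound in (5.4) and Gronwall's inequality give

$$\|(Z-Y)^*(\tau_K\wedge T)\|_2\le C\lambda_*K^2.$$

Choosing first $K$ large and then $\lambda_*$ small, we see that $(Z-Y)^*(T)\to0$ in probability as $\lambda_*\to0$, uniformly in the weights. For small $\lambda_*$, the event

$$G=\{|X(t_0)-x_0|\le\delta_0,\ |Z(t_0)|\ge e^{\ell_0}\}\in\mathscr F_{t_0}$$

therefore has probability at least $\pi_0$.

*Step 2: a change of measure.* Let $\mathbb Q$ be the Girsanov measure under which $d\tilde B=dB-\theta\mathbf 1_{\{t>t_0\}}h(X)\,dt$ defines a Brownian motion. It agrees with $\mathbb P$ on $\mathscr F_{t_0}$. Its density has second moment at most $e^{\theta^2T}$, so the Cauchy–Schwarz inequality gives

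$$\mathbb P(G')\ge\mathbb Q(G')^2e^{-\theta^2T}\quad\text{for every }G'\in\mathscr F_T.\tag{5.7}$$

Since $h\cdot b=0$, we still have $dX=a(X)\,dt+b(X)\cdot d\tilde B$.

We work under $\mathbb Q(\cdot\mid G)$ and put $\ell(t)=\log|Z(t)|$. Let $\tau$ be the first time after $t_0$ at which $|X-x_0|=2\delta_0$ or $\ell=\ell_0-1$. Write $\Lambda$ for $\Lambda(\ell(t))$. By Lemma 5.2 and (5.3), between $t_0$ and $\tau$ we have

$$dZ=Z(\alpha\,dt+\beta\cdot dB),\qquad|\alpha|\le C(1+\Lambda),\qquad|\beta-(1+\zeta\Lambda)b'(X)|\le C\lambda_* .$$

Here $\alpha$ includes the bounded term $f'/Z$. Itô's formula gives

$$d\ell=\Big(\operatorname{Re}\alpha-\tfrac12\operatorname{Re}\sum_j\beta_j^2+\theta\,h(X)\cdot\operatorname{Re}\beta\Big)dt+\operatorname{Re}\beta\cdot d\tilde B .$$

Our choice of $\zeta$ gives $\operatorname{Re}[(1+\zeta\Lambda)^2]=1+2\Lambda-3\Lambda^2$. Hence, for small $\lambda_*$, the drift of $\ell$ is at least

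$$\tfrac12c_1\theta(1+\Lambda)+\tfrac32c_1^2\Lambda^2-C(1+\Lambda).$$

Put $H=\theta(1+\Lambda)+\Lambda^2$. For large $\theta_0$, the drift is at least $2c_2H(\ell)$ with some $c_2>0$. Moreover, $|\operatorname{Re}\beta|\le C(1+\Lambda)$.

*Step 3: a change of scale.* Let $\Phi(s)=\int_{\ell_0}^sdx/H(x)$. We have

$$H\ge\theta(1+\Lambda),\qquad 2H\ge(\theta+\Lambda)(1+\Lambda),\qquad 0\le H'\le6(\theta+\Lambda).$$

So both $|\Phi'(\ell)||\operatorname{Re}\beta|$ and $|\Phi''(\ell)||\operatorname{Re}\beta|^2$ are at most $C/\theta$. After enlarging $\theta_0$, Itô's formula and $\Phi(\ell(t_0))\ge0$ yield

$$\Phi(\ell(t))\ge c_2(t-t_0)+M(t),\qquad t_0\le t\le\tau\wedge T,\tag{5.8}$$

where $M$ is a martingale with $M(t_0)=0$ and $d\langle M\rangle\le C\theta^{-2}dt$.

By Doob's inequality there is $t_1\in(t_0,T)$, independent of $\theta$ and the weights, such that with conditional probability at least $\frac12$,

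$$|M(t)|\le\frac1{4\theta}\quad\text{and}\quad|X(t)-X(t_0)|<\delta_0\qquad\text{for }t_0\le t\le t_1\wedge\tau .$$

Call this event $G'\subset G$. By (5.3), $\Lambda(\ell_0)\le1$. Thus $H\le3\theta$ on $[\ell_0-1,\ell_0]$, and $\Phi(\ell_0-1)\le-1/(3\theta)$. Together with (5.8), this excludes both ways of stopping, so $\tau>t_1$ on $G'$.

Enlarge $\theta_0$ once more. Then, on $G'$, we have $\Phi(\ell(t))\ge c_2(t_1-t_0)/4$ throughout the second half of $[t_0,t_1]$. If $c_*\le c_2(t_1-t_0)/4$, condition (5.6) forces $\ell(t)\ge n$ there. Since $\mathbb Q(G')\ge\pi_0/2$, inequality (5.7) gives

$$\mu(|Z|\ge e^n)\ge\tfrac18(t_1-t_0)\pi_0^2\,e^{-\theta^2T}.$$

This proves the lemma for small $c_*$. ∎

We can now prove the main result.

**Theorem 5.5.** *Let Assumption 5.3 hold. Let $E$ and $F$ be any process spaces such that $A:E\to F$ is an isomorphism and $F$ contains at least one of the functions $t\mapsto1$ and $t\mapsto t$.*

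1) *For every $\delta>0$,*

$$\limsup_{\varepsilon\to0}\ \rho(\varepsilon)\big(\log\tfrac1\varepsilon\big)^{1/2+\delta}=\infty .$$

2) *If $E$ has moments, then*

$$\limsup_{\varepsilon\to0}\ \rho(\varepsilon)\big(\log\tfrac1\varepsilon\big)^{1/2}>0 .$$

*Proof.* Let $f\in F$ be a positive multiple of $1$ or $t$ with $\|A^{-1}f\|_E\le\frac12$, and take the constants of Lemma 5.4. We use the weights

$$\lambda_k=wk^{\nu-1}\quad\text{for }k_0\le k\le n,\qquad\lambda_k=0\quad\text{otherwise},\tag{5.9}$$

with $w>0$ and $0<\nu<2$. For $4k_0\le s\le n$, the interval $[s/2,s]$ contains at least $s/4$ integers. Each of them contributes at least $ws^{\nu-1}/4$ to $\Lambda(s)$. Hence

$$\Lambda(s)\ge\frac w{16}s^\nu\qquad\text{for }4k_0\le s\le n.\tag{5.10}$$

1) We may assume $\delta<1$. Suppose that $\rho(e^{-k})\le Ck^{-1/2-\delta}$ for $k\ge k_0$, and take $\nu=(1+\delta)/2$. The sum in (5.2) is at most $Cw\sum_kk^{-1-\delta/2}$. So we can fix $w\le\lambda_*$ such that (5.2) holds for every $n$.

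By (5.10), the integral in (5.6) is at most

$$\frac{4k_0-\ell_0}\theta+\int_{4k_0}^\infty\frac{ds}{\theta+(w/16)^2s^{1+\delta}} .$$

This is smaller than $c_*$ for a large $\theta$ that does not depend on $n$. Lemma 5.4 then gives $\mu(|Z|\ge e^n)\ge c_*e^{-\theta^2T}$ for every $n$. The solutions are not bounded in measure, which contradicts Lemma 5.1.

2) Let $E$ have moments of order $q$, and suppose that $\sqrt k\,\rho(e^{-k})\to0$. Take

$$\nu=\tfrac34,\qquad w=Kn^{-1/4},\qquad\theta=\sqrt{qn/(2T)},\qquad K=\frac{128}{c_*}\sqrt{2T/q}.$$

Choose $k_0$ such that $\sqrt k\,\rho(e^{-k})\le(48K\|A^{-1}\|)^{-1}$ for $k\ge k_0$. Since $\sum_{k\le n}k^{-3/4}\le4n^{1/4}$, condition (5.2) holds for every $n$.

For large $n$ we have $w\le\lambda_*$ and $\theta\ge\theta_0$, and the integral in (5.6) is at most

$$\frac{4k_0-\ell_0}\theta+\frac{16}{\theta w}\int_0^ns^{-3/4}ds=\frac{4k_0-\ell_0}\theta+\frac{c_*}2\le c_* .$$

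Lemma 5.4 gives

$$\int|Z|^q\,d\mu\ge c_*e^{qn-\theta^2T}=c_*e^{qn/2}.$$

This is unbounded in $n$, which again contradicts Lemma 5.1. ∎

**Remark 5.6.**

1) The condition on $F$ follows from differentiability in the parameters if the initial value, or an additive constant in the drift, is among them.

2) The theorem concerns the remainder at the single point $(X,u)$, so it also bounds every modulus of continuity of $e'$ from below. It says nothing against smoothness of the solution operator or of the reduced cost.

3) We do not claim the bound for every nonlinear SDE. In particular, Assumption 5.3 requires $m\ge2$.

## 6. Newton's method

Theorem 5.5 rules out the Lipschitz hypothesis of the Newton–Kantorovich theorem. We now ask what rate Newton's method actually attains in mean square. Fix $u$, let $X$ be the solution, and define, as in [12],

$$X^0\equiv X_\circ,\qquad X^{n+1}=X^n-e_X(X^n,u)^{-1}e(X^n,u).\tag{6.1}$$

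**Theorem 6.1.** *Let Assumption 2.1 hold, let $X_\circ$ be deterministic, and let $a_x$ and $b_x$ be Lipschitz in $x$, uniformly in $(u,t)$. Then there is $c>0$ such that, for all large $n$,*

$$\mathbb E\sup_{t\le T}|X^n(t)-X(t)|^2\le e^{-cn^2}.$$

*Proof.* Each step of (6.1) solves a linear SDE, so all iterates have moments of every order. The error $Z^n=X^n-X$ satisfies $Z^n(0)=0$ and

$$dZ^{n+1}=\big(a_x(X^n)Z^{n+1}+\alpha_n\big)dt+\big(b_x(X^n)Z^{n+1}+\beta_n\big)dB,$$

where $|\alpha_n|+|\beta_n|\le C\min\{|Z^n|,|Z^n|^2\}$.

For $p\ge2$ put $z_n(t,p)=\|(Z^n)^*(t)\|_p^2$. By (2.2) and Gronwall's inequality, $z_0(T,p)\le e^{C_1p}$ and

$$z_{n+1}(t,p)\le C_1p\int_0^te^{C_1p(t-s)}\min\{z_n(s,p),\,z_n(s,2p)^2\}\,ds,$$

with $C_1$ independent of $n$ and $p$. The first entry of the minimum gives, by induction,

$$z_n(t,p)\le e^{C_1p(1+t)}(C_1pt)^n/n!.$$

We combine this with $x^n/n!\le e^{ex-n}$, and separately use the second entry. For some $C_2>0$ we obtain

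$$z_n(T,p)\le e^{C_2p-n},\qquad z_{n+1}(T,p)\le e^{C_2p}z_n(T,2p)^2.\tag{6.2}$$

For large $n$, let $p=2^j$ be the largest power of two not exceeding $n/(8C_2)$, and put $n_0=n-j+1\ge n/2$. For $0\le i\le j-1$ define

$$v_i=-\log z_{n_0+i}(T,2^{j-i})-C_2p .$$

By (6.2), $v_0\ge n_0-2C_2p\ge n/4$ and $v_{i+1}\ge2v_i$. Therefore

$$-\log z_n(T,2)\ge v_{j-1}\ge\frac{pn}8\ge\frac{n^2}{128C_2}.\qquad∎$$

## 7. Examples

### 7.1. An Ornstein–Uhlenbeck process with rotating noise

For $\kappa\ge0$ and a real parameter $u$, consider

$$dX=(u-\kappa X)\,dt+\cos X\,dB_1+\sin X\,dB_2,\qquad X(0)=0.\tag{7.1}$$

The noise is that of the well-known gradient Brownian flow on the circle. By Lévy's characterization, $X$ has the law of an Ornstein–Uhlenbeck process, or of a Brownian motion with drift if $\kappa=0$.

The vectors $b=(\cos,\sin)$ and $b'$ are orthonormal, so Assumption 5.3 holds. Moreover, $e_u$ is the function $t\mapsto-t$. Theorems 4.2 and 5.5 therefore give the following statement.

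**Corollary 7.1.** *For (7.1), consider all pairs of process spaces in which $e$ is Fréchet differentiable in $(X,u)$ at the solution, $e_X$ is an isomorphism there, and the state space has moments. The bound $\rho(\varepsilon)=O((\log\frac1\varepsilon)^{-1/2})$ holds for the pair $(\mathscr E,\mathscr E)$. The bound $\rho(\varepsilon)=o((\log\frac1\varepsilon)^{-1/2})$ holds for no such pair.*

The same equation shows that the power $n^2$ in Theorem 6.1 is optimal, up to a factor $\log^2n$ that we have not removed.

**Theorem 7.2.** *For (7.1) with $u=\kappa=0$, the iterates (6.1) satisfy, for all large $n$,*

$$\mathbb P\big(|X^n(T)-X(T)|>1\big)\ge e^{-Cn^2\log^2n}.$$

*In particular, Newton's method does not converge with any order greater than one in any $L^q$, $q>0$.*

*Proof.* The iterates are martingales with

$$dX^{k+1}=\big(b(X^k)+b'(X^k)(X^{k+1}-X^k)\big)\cdot dB,\qquad d\langle X^{k+1}\rangle=\big(1+|X^{k+1}-X^k|^2\big)dt .$$

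In particular, $dX^1=dB_1+X^1dB_2$. For even $p$, Itô's formula gives $\frac d{dt}\mathbb E|X^1|^p\ge\frac{p(p-1)}2\mathbb E|X^1|^p$. Hence

$$\|X^1(T/2)\|_p\ge e^{(p-1)T/8}\|X^1(T/4)\|_2\ge ce^{pT/8}.$$

For $t+h\le T$, the variable $X^k(t)$ is the conditional expectation of $h^{-1}\int_t^{t+h}X^k\,ds$ given $\mathscr F_t$. Together with (2.1), this gives

$$\begin{aligned}\sqrt h\,\|X^k(t)\|_p&\le\Big\|\Big(\int_t^{t+h}|X^k|^2ds\Big)^{1/2}\Big\|_p\\&\le\big\|\langle X^{k+1}\rangle_{t+h}^{1/2}\big\|_p+\Big\|\Big(\int_t^{t+h}|X^{k+1}|^2ds\Big)^{1/2}\Big\|_p\\&\le(C\sqrt p+\sqrt h)\,\|X^{k+1}(t+h)\|_p .\end{aligned}$$

Apply this $n-1$ times with $h=T/(2n)$, starting at $t=T/2$. We obtain

$$\|X^n(T)\|_p\ge ce^{pT/8}(Cnp)^{-n/2}.$$

Let $p$ be the least even integer above $(32/T)\,n\log n$. For large $n$, the right-hand side is at least $ce^{pT/16}$. Since $X$ is a Brownian motion, $\|X(T)\|_p\le\sqrt{pT}$. So $\Delta=X^n(T)-X(T)$ satisfies $\|\Delta\|_p\ge2$.

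By (6.2), $\mathbb E|\Delta|^{2p}\le e^{2C_2p^2}$. The Cauchy–Schwarz inequality now yields

$$2^p\le\mathbb E|\Delta|^p\le1+e^{C_2p^2}\,\mathbb P(|\Delta|>1)^{1/2}.$$

Thus $\mathbb P(|\Delta|>1)\ge e^{-2C_2p^2}$. ∎

### 7.2. The stochastic Prandtl–Tomlinson model

With one bath particle, the model of [7, Section 7.2] reads

$$\begin{aligned}\gamma_1\,dX_1&=\big(-\kappa(X_1-v_0t)+g(X_1-X_2)\big)dt+dB_1,\\ \gamma_2\,dX_2&=-g(X_1-X_2)\,dt+dB_2,\end{aligned}\tag{7.2}$$

where $g(x)=2\pi u_1u_2\sin(2\pi u_2x)$ and $\gamma_1,\gamma_2,\kappa>0$. The parameters $u_1,u_2>0$ are the amplitude and the inverse period of the interaction potential.

Assumption 2.1 and (4.1) hold on bounded parameter sets. By Theorem 3.1, the constraint is nowhere Fréchet differentiable on $\mathscr X$. Although the noise is additive, Banach spaces also give only logarithmic smoothness.

**Theorem 7.3.** *Let $X$ solve (7.2) with $X_\circ\in L^{p_0}$ for some $p_0>2$.*

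1) *For $E=F=\mathscr E$ we have $\rho(\varepsilon)=O((\log\frac1\varepsilon)^{-1})$.*

2) *Let $E$ and $F$ be any process spaces such that $A:E\to F$ is an isomorphism and $F$ contains the parameter derivative $e_{u_2}(X,u)$. Then, for every $\delta>0$,*

$$\limsup_{\varepsilon\to0}\ \rho(\varepsilon)\big(\log\tfrac1\varepsilon\big)^{1+\delta}=\infty .$$

*Proof.* Part 1) follows from Theorem 4.2-2). For part 2), suppose that $\rho(e^{-k})\le Ck^{-1-\delta}$ for $k\ge k_0$, where $0<\delta<1$.

*Step 1: the auxiliary equation.* Use the weights (5.9) with $\nu=1+\delta/2$, and fix $w$ so small that (5.2) holds for every $n$. By (5.3) and (5.10), uniformly in $n\ge4k_0$, we have $\Lambda(s)\le Ce^s$ for all $s$, and

$$\Lambda(s)\ge c(s\wedge n)^\nu,\qquad\Lambda'(s)\le C(s\wedge n)^{\nu-1}\qquad\text{for }s\ge4k_0.\tag{7.3}$$

Put $D=X_1-X_2$ and

$$\psi(x)=\partial_{u_2}g(x)=2\pi u_1\sin(2\pi u_2x)+4\pi^2u_1u_2\,x\cos(2\pi u_2x).$$

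Choose $c_0>0$ so small that

$$f=-c_0e_{u_2}=c_0\,(\gamma_1^{-1},-\gamma_2^{-1})^\top\int_0^\cdot\psi(D)\,ds$$

satisfies $\|A^{-1}f\|_E\le\frac12$. Let $Z$ solve (5.1) with $\zeta=1$. This is a pathwise ordinary differential equation with $Z(0)=0$.

With $N_g$ from Lemma 5.2 taken at $x=D(t)$, the difference $y=Z_1-Z_2$ satisfies

$$y'=-\frac\kappa{\gamma_1}Z_1+\Big(\frac1{\gamma_1}+\frac1{\gamma_2}\Big)\big(g'(D)y+N_g(y)+c_0\psi(D)\big).\tag{7.4}$$

The function $z=\gamma_1Z_1+\gamma_2Z_2$ satisfies $z'=-\kappa Z_1$, and $Z_1=(z+\gamma_2y)/(\gamma_1+\gamma_2)$. Gronwall's inequality therefore gives $|Z_1(t)|\le Cy^*(t)$.

*Step 2: an event of positive probability.* For a large integer $j$, let $\Omega_j$ be the event that

$$|D|\le\frac{2j}{u_2}\ \text{ on }[0,j^{-2}],\qquad\Big|D-\frac j{u_2}\Big|\le\frac1{6u_2}\ \text{ on }[j^{-2},T].$$

The path $X$ depends continuously on $(X_\circ,B)$ in the uniform norm. Every continuous path is produced by its initial point and a suitable continuous driving path. Since $B$ is independent of $X_\circ$ and Wiener measure has full support, $\mathbb P(\Omega_j)>0$ for large $j$.

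We now argue on $\Omega_j$, with constants independent of $j$ and $n$. On $[0,j^{-2}]$, equation (7.4) gives $|y'|\le Cj$ as long as $y^*\le1$. So $y^*(j^{-2})\le1$ for large $j$. On $[j^{-2},T]$ we have $\cos(2\pi u_2D)\ge\frac12$, and hence $g'(D)\ge c$ and $\psi(D)\ge cj$.

*Step 3: growth.* Consider a time $t\ge j^{-2}$ at which

$$y\ge-2\quad\text{and}\quad y^*\le2+y_+ .\tag{7.5}$$

If $\ell=\log y\ge4k_0$, then (7.4) and (5.5) give $y'\ge(c\Lambda(\ell)-C\Lambda'(\ell)-C)\,y$. By (7.3), there are $c_3>0$ and $\ell_1\ge4k_0$ such that, for $n\ge\ell_1$,

$$y'\ge c_3\,y\,(\log y\wedge n)^\nu\qquad\text{if }y\ge e^{\ell_1}.\tag{7.6}$$

Since $\nu>1$, we can enlarge $\ell_1$ so that $\int_{\ell_1}^\infty(c_3s^\nu)^{-1}ds\le T/4$.

For $-2\le y\le e^{\ell_1}$, all terms of (7.4) except the one containing $\psi$ are bounded independently of $j$ and $n$. So, for large $j$,

$$y'\ge c_4j\qquad\text{if }-2\le y\le e^{\ell_1}.\tag{7.7}$$

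Fix such a $j$ with $j^{-2}+(1+e^{\ell_1})/(c_4j)\le T/4$.

At time $j^{-2}$, both inequalities in (7.5) are strict. As long as they hold, $y$ increases, which keeps $y\ge-1$ and $y^*\le1+y_+$. They therefore hold up to time $T$.

By (7.7) and (7.6), $y$ reaches $e^{\ell_1}$ by time $T/4$ and $e^n$ by time $T/2$. Thus $Z_1-Z_2\ge e^n$ on the fixed set $\Omega_j\times[T/2,T]$, for every large $n$. This set has positive measure, which contradicts Lemma 5.1. ∎
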